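# MINIMAX RATES FOR NONPARAMETRIC STRUCTURAL MODELS UNDER A SOURCE CONDITION WITH AN UNKNOWN OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the minimax $L^2$ rate for instrumental variables estimation of a structural function under a source condition of any order $\mu>0$, taken relative to the unknown integral operator. Regressors and instruments lie in unit cubes and may have common elements, and there are at least as many instruments as regressors. The joint density and the structural function are Hölder of order $p$, where $p$ exceeds half the number of regressors. The parameters of the class are known. No link condition or eigenvalue decay rate is imposed. The minimax rate is the slowest of four explicit powers of the sample size. Upper and lower bounds agree up to constants, except for a logarithmic factor in one regime when the number of instruments equals $2p$. The rate is strictly faster than those stated by Kim (2004) for Tikhonov-type methods and, when $\mu\le 1/2$, for Showalter's method. For large $\mu$, the rate stated there for Showalter's method cannot hold uniformly over the class.

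## 1 Introduction

When a regressor is endogenous, the structural relation has to be recovered from an integral equation whose kernel is itself estimated. Consider the model of Newey and Powell (2003),

$$Y=m_0(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid W)=0,\qquad X=(Z,W_1),\quad W=(W_1,W_2).\tag{1}$$

Let $d_1=\dim X\le d_2=\dim W$, and let $f$ be the density of $(Z,W)$. Then $m_0$ solves $Tm_0=h$, where

$$(Tm)(w)=\int m(z,w_1)f(z,w)\,dz,\qquad h(w)=\mathbb E(Y\mid W=w)f_W(w).\tag{2}$$

Kim (2004) assumes that $f$ and $m_0$ have $p$ derivatives and that $m_0$ lies in the range of $(T^*T)^\mu$. His Theorem 5.6 gives the rates $n^{-1/\kappa_S}$ for Showalter's method and $n^{-1/\kappa_T}$ for Tikhonov methods of qualification $q\ge1$, where

$$\kappa_S=2+\frac1\mu+\frac{d_2}{2p\mu},\qquad \kappa_T=2+\frac1{\min(\mu,q)}+\frac{d_2}{p\min(1,2\mu)}.$$

These rates are optimal only relative to the accuracy of given preliminary estimates. The best rate over all estimators is left open.

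Later minimax results place more structure on the operator. Hall and Horowitz (2005) prescribe the decay of its eigenvalues, take $d_1=d_2$, and require a density that is smooth relative to that decay. Chen and Reiss (2011) use a link condition between $T$ and a known Hilbert scale, and derive their lower bound from the problem with $T$ known. Link conditions also underlie Johannes, Van Bellegem and Vanhems (2011), Meunier et al. (2024) and Baquet and Van Bever (2026). With common elements, Shen et al. (2025) obtain upper and lower bounds under conditions on the smoothing effect of $T$, with a gap between them. Without a link condition, Darolles et al. (2011), Bennett et al. (2023) and Ghassami, Robins and Rotnitzky (2025) give upper bounds under a source condition on the conditional expectation operator. We know of no matching bounds for a class defined by a source condition and smoothness alone.

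This paper supplies such bounds, for variables in unit cubes and Hölder smoothness $p>d_1/2$. Put $a=\dim Z$, $c=\dim W_1$ and $\theta=\min\{a/p,\ a/(\mu(2p+a))\}$, and define

$$\begin{aligned}
\kappa_1&=2+\frac1\mu+\frac cp+\theta,&
\kappa_2&=1+\frac1\mu+\frac c{2p}+\frac{d_2}{4p\mu}+\frac\theta2\Big(1-\frac{d_2}{2p}\Big)_+,\\
\kappa_3&=2+\frac{d_1}p,&
\kappa_4&=1+\frac{d_1+d_2}{4p}.
\end{aligned}\tag{3}$$

**The minimax root mean squared error is of order $n^{-1/\kappa}$, with $\kappa=\max(\kappa_1,\kappa_2,\kappa_3,\kappa_4)$.** The only exception is that our upper bound has an extra logarithmic factor when $d_2=2p$ and $\kappa=\kappa_2$. Each of the four exponents is the largest for some parameter values. Since $\kappa_1$ and $\kappa_3$ do not involve $d_2$, additional instruments have no cost until $d_2$ passes a threshold.

Several of our tools come from other work.

- Split-sample instruments are due to Angrist and Krueger (1995), and the effect behind $\kappa_2$ is that of many weak instruments (Chao and Swanson, 2005; van der Laan, Kallus and Bibaut, 2025).
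- Learning a low-dimensional set of instruments is studied by Wang, Zhou and Zhu (2022) and Wang et al. (2022).
- Our penalty is of the Hilbert scale type of Natterer (1984).
- Our estimate of $T^*T$ follows the treatment of quadratic functionals by Bickel and Ritov (1988), with a hyperbolic truncation as in Robins et al. (2008).
- The lower bounds use mixtures in the manner of Robins et al. (2009).

Section 2 states the conditions. Section 3 gives the lower bound. Section 4 constructs the estimator, gives its rate, and compares it with Kim's rates. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Lebesgue $L^2$ norm or the operator norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $\|\cdot\|_{2\to\infty}$ is the norm of a map into $L^\infty$. Scalars also denote multiples of the identity. We write $\operatorname{Re}A=(A+A^*)/2$, and $\mathbf 1(A>s)$ is a spectral projection. Constants in $\lesssim$ and $\asymp$ depend only on the class, and $n$ is large. The relation $x\ll y$ means $x\lesssim n^{-\eta}y$ for some fixed $\eta>0$. An event holds *w.o.p.* if it fails with probability $O(n^{-D})$ for every $D$. Finally, $x\preceq y$ means that $x\le y(\log n)^C$ w.o.p. for a fixed $C$.

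## 2 Identification and Smoothness Conditions

We observe $n$ independent copies of $(Y,Z,W)$, with $Z\in[0,1]^a$, $W_1\in[0,1]^c$ and $W_2\in[0,1]^b$. Here $1\le a\le b$ and $c\ge0$, so $d_1=a+c$ and $d_2=b+c$. Let $\|g\|_{C^p}$ be the maximum of the sup norms of the derivatives of order less than $p$ and the $(p-\lceil p\rceil+1)$-Hölder constants of those of order $\lceil p\rceil-1$. Fix $\mu,\rho>0$ and $C_0>1$. The class $\mathcal P$ consists of the laws satisfying the following conditions.

**C.2.1** Model (1) holds, and $\mathbb E(Y^2\mid W)\le C_0$.

**C.2.2** $\|f\|_{C^p}\le C_0$ and $\|m_0\|_{C^p}\le C_0$, where $p>d_1/2$.

**C.2.3** $m_0=A^\mu v$ with $\|v\|\le\rho$, where $A=T^*T$.

Under C.2.3, $m_0$ is the minimum-norm solution of $Tm=h$, so it is identified. The subclass on which $T$ is injective is denoted by $\mathcal P_{\rm inj}$. The density need not be bounded away from zero.

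We write $t$ for a value of $W_1$. The operator $T$ acts separately for each $t$, through the operator $T_t:L^2([0,1]^a)\to L^2([0,1]^b)$ with kernel $f(\cdot,t,\cdot)$. Such operators will be called *fibrewise*. If $c=0$, there is a single fibre.

**Remark 2.1** These conditions are a uniform version, on cubes, of those in Kim's Theorem 5.6. He also allows unbounded supports and $p=d_1/2$, and he asks for continuous square-integrable derivatives where we ask for Hölder bounds. We do not treat those extensions. ■

## 3 Optimal Bounds

For a target accuracy $\delta\in(0,1)$, put

$$\sigma=\delta^{1/(2\mu)},\quad \alpha=\sigma^2,\quad K=\delta^{-\theta}=\min\{\delta^{-a/p},\sigma^{-2a/(2p+a)}\},\quad V=\sigma^{-d_2/p}K^{(1-d_2/(2p))_+}.\tag{4}$$

Singular values below $\sigma$ contribute at most $\rho\delta$ to $m_0$, and $K$ is the number of relevant directions in a fibre. With $M\asymp\delta^{-c/p}$,

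$$\delta^{-\kappa_1}\asymp\frac{KM}{\alpha\delta^2},\qquad \delta^{-\kappa_2}\asymp\frac{\sqrt{MV}}{\alpha\delta}.\tag{5}$$

**Theorem 3.1** For all parameter values allowed in Section 2,

$$\inf_{\widehat m}\ \sup_{\mathcal P_{\rm inj}}\ \mathbb E\|\widehat m-m_0\|^2\gtrsim n^{-2/\kappa},$$

where the infimum is over all estimators.

**Remark 3.1** The exponent $\kappa_1$ is the cost of noise in the outcome, as in an inverse problem with a known operator. The other three come from not knowing $T$. The exponent $\kappa_2$ arises when the useful functions of $W$ are too weak to be estimated individually. The exponent $\kappa_3$ is that of Stone (1982), and it appears because even the leading singular function must be estimated. The exponent $\kappa_4$ is the cost of estimating the quadratic functional $T^*T$. The last two do not improve with $\mu$, so every estimator saturates, whatever its qualification. ■

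## 4 Regularized IV Estimates

### 4.1 Preliminary Estimates

We split the sample into a fixed number of blocks. This affects only constants, so we let each block have $n$ observations. Every step uses new blocks, and primes distinguish independent blocks within a step.

Call the parameters *critical* if $d_2=2p$ and $\kappa=\kappa_2$. Put $\delta=(n/\log^3n)^{-1/\kappa}$ in the critical case and $\delta=n^{-1/\kappa}$ otherwise, and use (4). Fix $r\in(d_1/2,p)$ close to $p$ and a small $\gamma>0$. Both are specified in the proofs. Let $k,\ell_*,\bar\ell$ be the least nonnegative integers with

$$2^{-kp}\le\delta,\qquad 2^{-2\ell_*p}\le\alpha K,\qquad 2^{-\bar\ell p}\le\gamma\sigma.$$

Put $M=2^{kc}$, $N=2^{kd_1}$ and $J=2^{\bar\ell d_2}$. From (3)–(5) and $d_1<2p$,

$$K\lesssim \frac NM,\qquad \frac Nn\lesssim\delta^2,\qquad N\delta^2\ll1,\qquad N+\sqrt{NJ}\ll n\alpha.\tag{6}$$

The last relation uses $n\alpha\gtrsim\delta^{-2}$ and $n\alpha\gtrsim\sqrt J/\delta$.

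Let $P_\ell$ be the orthogonal projection onto piecewise polynomials, of degree less than $p$ in each coordinate, on dyadic cubes of side $2^{-\ell}$. A superscript, as in $P^z_\ell$, restricts it to some of the variables. These projections are uniformly bounded on $L^\infty$, and $\|g-P_\ell g\|_\infty\lesssim2^{-\ell p}\|g\|_{C^p}$. In dimension $d$, the kernel $P_\ell(\cdot,\cdot)$ is $O(2^{\ell d})$ and vanishes unless its arguments share a cube.

Let $\widehat T_{\le\ell}$ be the operator (2) with $f$ replaced by $n^{-1}\sum_iP_\ell(\cdot,(Z_i,W_i))$. Put $\widehat T_\ell=\widehat T_{\le\ell}-\widehat T_{\le\ell-1}$, with $\widehat T_{\le-1}=0$. Their means are $T_{\le\ell}$ and $T_\ell$, and their errors are $\Xi_{\le\ell}$ and $\Xi_\ell$. Put $T_{>\ell}=T-T_{\le\ell}$.

The range of $t$ is divided into $M$ dyadic *cells* $I$ of side $2^{-k}$, and $m_0$ is estimated on each cell separately. On $\mathcal H_I=L^2([0,1]^a\times I)$ define

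$$\Lambda=P_k+\sum_{j>k}2^{-r(j-k)}(P_j-P_{j-1}),\qquad \mathcal K=T\Lambda/\sigma,\qquad u^\circ=\Lambda^{-1}m_0.$$

We suppress $I$ in the notation, and extend functions by zero outside the cell.

### 4.2 Form of the Estimator

**Step I (pilot estimates).** We construct a fibrewise weight $0\le\Omega\le1$ and a fibrewise orthogonal projection $\Pi$.

(a) If $\mu\le p/(2p+a)$, take $\Pi=0$. Let $\bar T=\widehat T_{\le\ell_0}$ with $2^{\ell_0}\asymp n^{1/(2p+d_2)}$, and put

$$\bar\sigma=\sigma/\delta+n^{-p/(2p+d_2)}\log^2n,\qquad \Omega_t=\bar\sigma^2(\bar T_t\bar T_t^*+\bar\sigma^2)^{-1}.$$

(b) If $p/(2p+a)<\mu\le1/2$, take $\Omega=1$ and $\Pi=0$.

(c) If $\mu>1/2$, take $\Omega=1$. Define $k'$ by $2^{-k'p}=n^{-1/\kappa_4}$, and let $\vartheta=(d_2-d_1)/(2d_1+2d_2)$. Put

$$\mathcal I=\{(\ell,\ell')\in\{0,\dots,k\}^2:\ \ell+\ell'-\vartheta|\ell-\ell'|\le k'\},$$

$$\widehat A_t=\operatorname{Re}\sum_{(\ell,\ell')\in\mathcal I}\widehat T_{\ell,t}^*\widehat T'_{\ell',t},\qquad \Pi_t=\mathbf 1(\widehat A_t>\alpha).$$

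In all cases the penalty is $\Gamma=1-\Lambda\Pi\Lambda\ge0$. In case (a), $\Omega$ damps the large singular values. In case (c), $\Pi$ lifts the ridge penalty from the well-identified directions.

**Step II (instruments).** For $\ell_*<\ell\le\bar\ell$ put

$$\gamma_\ell=\gamma\{(\ell-\ell_*)^{-2}+(\bar\ell+1-\ell)^{-2}\},\qquad \Theta_\ell=\mathbf 1\big(\operatorname{Re}(\Lambda\widehat T_\ell^*\widehat T'_\ell\Lambda)>\gamma_\ell^2\alpha\big),$$

$$\widetilde{\mathcal K}=\sigma^{-1}\Big(\widehat T''_{\le\ell_*}\Lambda+\sum_{\ell_*<\ell\le\bar\ell}\widehat T''_\ell\Lambda\Theta_\ell\Big).$$

At each high frequency, this keeps only the directions in which the first stage is detectable. The instrument $\phi(w)\in\mathcal H_I$ is defined by $\langle\phi(w),u\rangle=(\Omega\widetilde{\mathcal K}u)(w)$.

**Step III (iteration).** Let

$$\widehat Gu=\frac1{n\sigma}\sum_i\phi(W_i)(\Lambda u)(X_i)+\Gamma u.$$

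Starting from $u_0=0$, and with a new block each time, compute

$$u_{j+1}=u_j+\widehat G^{-1}\Big\{\frac1{n\sigma}\sum_i\phi(W_i)\big[Y_i-(\Lambda u_j)(X_i)\big]-\Gamma u_j\Big\}\tag{7}$$

for a fixed large number $j_*$ of iterations. Let $\mathcal S$ be the sum of the ranges of $P^z_{\ell_*}$ and of the $\Theta_\ell$, with orthogonal projection $P_{\mathcal S}$. Put $\Phi=\Lambda P_{\mathcal S}$ in cases (a) and (b), and $\Phi=\Pi\Lambda$ in case (c). The estimate on the cell is $\widetilde m=\Phi u_{j_*}$, or zero if $\widehat G$ is not invertible.

**Step IV (selection).** Compute $2q_*+1$ independent copies of $\widetilde m$, for a fixed large $q_*$, and project each onto the $L^2$ ball of radius $C_0$. Let $\widehat m$ be the copy whose distance to its $q_*$-th nearest other copy is smallest. This is a standard way to raise a confidence level; see Hsu and Sabato (2016).

### 4.3 Optimal Convergence Rates

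The analysis uses the operators

$$B=\mathcal K^*\Omega\mathcal K+\Gamma,\qquad G=\widetilde{\mathcal K}^*\Omega\mathcal K+\Gamma,\qquad E_0=\Omega\mathcal KB^{-1/2},\qquad \Delta=\widetilde{\mathcal K}-\mathcal K.$$

The next two propositions hold uniformly over $\mathcal P$.

**Proposition 4.1** There is an event $\mathcal G_0$, depending on Step I and holding w.o.p., on which, for every cell and every $t$,

$$B\ge\tfrac38,\quad \|E_0\|\le1,\quad \|E_0\|_{2\to\infty}\lesssim\sqrt M/\sigma,\quad M\|E_0\|_{HS}^2\ll n\alpha,\quad \operatorname{rank}\Pi_t\lesssim K.$$

Moreover, $\mathbb E\,1_{\mathcal G_0}\sum_I\|B^{-1/2}\Gamma u^\circ\|^2\lesssim\delta^2$. In case (c), also $\mathbb E\,1_{\mathcal G_0}\|(1-\Pi)m_0\|^2\lesssim\delta^2$.

**Proposition 4.2** There is an event $\mathcal G_1\subset\mathcal G_0$, depending on Steps I and II and holding w.o.p., on which, for every cell,

$$\sum_\ell\operatorname{rank}\Theta_\ell\lesssim K,\qquad \|B^{-1/2}(G-B)B^{-1/2}\|\le\tfrac14.$$

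Moreover, $\mathbb E\,1_{\mathcal G_1}\|\Delta\|_{HS}^2\lesssim n\alpha\delta^2/M$ for every cell.

**Theorem 4.3** Under C.2.1–C.2.3, $\sup_{\mathcal P}\mathbb E\|\widehat m-m_0\|^2\lesssim\delta^2$. Hence, unless $d_2=2p$ and $\kappa=\kappa_2$,

$$\inf_{\widehat m}\sup_{\mathcal P}\mathbb E\|\widehat m-m_0\|^2\ \asymp\ \inf_{\widehat m}\sup_{\mathcal P_{\rm inj}}\mathbb E\|\widehat m-m_0\|^2\ \asymp\ n^{-2/\kappa}.$$

In the excepted case, both risks lie between constant multiples of $n^{-2/\kappa}$ and $(n/\log^3n)^{-2/\kappa}$.

**Corollary 4.4** For all parameter values allowed in Section 2, $\kappa<\kappa_T$. If $\mu\le1/2$, then $\kappa<\kappa_S$. If $\mu>(2p+d_2)/(2d_1)$, then $\kappa_S<\kappa$, and no estimator attains $n^{-1/\kappa_S}$ uniformly over $\mathcal P_{\rm inj}$.

**Remark 4.1** The table gives the exponent $s$ in the rate $n^{-s}$ for $p=2$, $a=1$, $c=0$ and $q\ge\mu$. An asterisk marks a rate that Theorem 3.1 excludes as a uniform rate.

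| $\mu$ | $d_2$ | $1/\kappa_T$ | $1/\kappa_S$ | minimax | largest exponent |
|---|---|---|---|---|---|
| 1/2 | 1 | 2/9 | 2/9 | 5/22 | $\kappa_1$ |
| 1/2 | 5 | 2/13 | 2/13 | 5/22 | $\kappa_1$ |
| 1/2 | 8 | 1/8 | 1/8 | 1/5 | $\kappa_2$ |
| 1 | 1 | 2/7 | 4/13 | 5/16 | $\kappa_1$ |
| 4 | 1 | 4/11 | 16/37* | 2/5 | $\kappa_3$ |
| 4 | 20 | 4/49 | 2/7* | 8/29 | $\kappa_4$ |

The estimator uses the parameters of the class, and it is designed to establish the rate. We make no claim about adaptation or finite-sample performance. ■

## A Appendices

### A.1 Section 3

Let $\mathsf H^2(\mathsf P,\mathsf Q)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$. It is jointly convex and subadditive over products. For Poisson processes with intensities $\lambda,\lambda'$, it is at most $\int(\sqrt\lambda-\sqrt{\lambda'})^2$.

**Lemma A.1** Let $\mathsf M_\omega=\frac12\sum_{\xi=\pm1}\mathsf P_\xi\otimes\mathsf Q_{\xi\omega}$ for $\omega=\pm1$. Then

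$$\mathsf H^2(\mathsf M_+,\mathsf M_-)\le\min\{1,2\mathsf H^2(\mathsf P_+,\mathsf P_-)\}\,\mathsf H^2(\mathsf Q_+,\mathsf Q_-).$$

**Proof** The bound with factor one is convexity. Write $\mathsf P_\pm=(1\pm g)\bar{\mathsf P}$ and $\mathsf Q_\pm=(1\pm g')\bar{\mathsf Q}$, where the bars denote averages. Then $\mathsf M_\pm=(1\pm gg')\bar{\mathsf P}\otimes\bar{\mathsf Q}$. Now use $x^2\le(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$. ■

**Proof of Theorem 3.1**

*Step I (reductions).* Estimators may be projected onto the $L^2$ ball of radius $C_0$, so losses are bounded. We may therefore replace $n$ by a Poisson sample size with mean $2n$, at an exponentially small cost in risk. Observations in disjoint regions are then independent.

Given $f\ge1/2$ and $m$ with $|Tm|\le1/8$, let $Y\in\{-1,1\}$ and let $(Y,Z,W)$ have density

$$\tfrac12f(z,w)+y\,(Tm)(w)\,1\{z_1>1/2\}\ \ge\ \tfrac18.\tag{8}$$

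Then $(Z,W)$ has density $f$, and C.2.1 holds with $m_0=m$.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose $m_\omega=m^0+\sum_i\omega_ig_i$, with signs $\omega_i$ and disjointly supported $g_i$. Suppose the laws of the data, averaged over any auxiliary signs $\xi$, satisfy $\mathsf H^2\le1$ whenever one $\omega_i$ is flipped. Then the Bayes risk under uniform signs is $\gtrsim\sum_i\|g_i\|^2$.

Fix nonzero smooth functions $\varphi,\psi,\chi$, compactly supported in the open unit cubes of dimensions $a,b,c$. Take $\int\varphi=\int\psi=0$, $0\le\chi\le1$, and $\chi=1$ on $[1/4,3/4]^c$. A subscript denotes the copy moved to a smaller cube, with the same height. The copies $\varphi_j$ are placed on the cubes of a dyadic grid that lie in $\{z_1\le1/2\}$. Below, $\epsilon_1$ is a small constant, and $\epsilon_2$ is a small constant chosen after $\epsilon_1$. Put $q=\lceil\mu\rceil$.

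*Step II ($\kappa_1$ and $\kappa_2$).* Use (4). Take $K'$ functions $\varphi_j$, with $K'\asymp1$ or $K'\asymp K$, and put $s=\sigma\sqrt{K'}$. By (4), $K'^{1/a}\lesssim\min(s^{-1/p},\delta^{-1/p})$. Since $b\ge a$, we can choose a power of two $L\asymp s^{-1/p}$ with $L^b/K'$ larger than any prescribed constant.

Divide the range of $w_2$ into $L^b$ cubes. Assign to each a shift in $\{0,1/(2L)\}^c$, using all shifts equally often. Above each cube, divide the range of $t$ by the correspondingly shifted grid of side $1/L$. This partitions the range of $w$ into boxes $Q$ of volume at most $L^{-d_2}$. Let $\psi_Q(w)$ be the product of the copies of $\chi$ and $\psi$ on the grid cube that defines $Q$. With $M\asymp\delta^{-c/p}$ equal cubes $I$ in $t$, put

$$f=1+\epsilon_1s\sum_{j,Q}\xi_{jQ}\varphi_j(z)\psi_Q(w),\qquad m=\epsilon_2\delta\sum_{j,I}\omega_{jI}\varphi_j(z)\chi_I(t).$$

Condition C.2.2 holds, and so do the requirements for (8).

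To check C.2.3, note that every $t$ lies in the central half of a cube of one of the shifted grids. To that cube corresponds a matrix of signs $\xi_{jQ}$ with $2^{-c}L^b$ rows and $K'$ columns. Its least singular value is $\gtrsim L^{b/2}$, except with probability $2e^{-L^b/C}$ (Vershynin, 2012, Theorem 5.39). There are $O(L^c)$ such matrices, and $L$ grows polynomially in $1/\delta$. The exceptional $\xi$ therefore contribute negligibly to the Bayes risk.

For the remaining $\xi$, the span of the $\varphi_j$ is invariant under $A_t$. For $u=\sum_j x_j\varphi_j$ we have $\|u\|^2\asymp|x|^2/K'$ and

$$\|T_tu\|^2\gtrsim\epsilon_1^2s^2|x|^2/K'^2\asymp\epsilon_1^2\alpha\|u\|^2.$$

Hence $\|A^{-\mu}m\|\lesssim\epsilon_1^{-2\mu}\epsilon_2$, which gives C.2.3.

Now flip $\omega_{jI}$, and fix all $\xi_{j'Q}$ with $j'\ne j$, as convexity allows. The data over different boxes are independent, and

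$$Tm=\epsilon_1\epsilon_2s\delta\|\varphi_1\|^2\sum_{Q}\psi_Q(w)\sum_{j',I'}\xi_{j'Q}\,\omega_{j'I'}\chi_{I'}(t),\qquad\|\varphi_1\|^2\asymp1/K'.$$

Over a box $Q$, the data in $\{z_1>1/2,\ t\in I\}$ have a law $\mathsf Q_\pm$ that depends only on $\xi_{jQ}\omega_{jI}$. The other data over $Q$ have a law $\mathsf P_\pm$ that depends only on $\xi_{jQ}$. By (8),

$$\mathsf H^2(\mathsf P_+,\mathsf P_-)\lesssim n\alpha L^{-d_2},\qquad \mathsf H^2(\mathsf Q_+,\mathsf Q_-)\lesssim\epsilon_2^2\,\frac{n\alpha\delta^2}{K'}\,|Q\cap\{t\in I\}|.$$

By Lemma A.1, the total squared distance is at most a constant times

$$\epsilon_2^2\,\frac{n\alpha\delta^2}{K'M}\min\{1,n\alpha L^{-d_2}\}.$$

By (5), this is $O(\epsilon_2^2)$ if $\delta=n^{-1/\kappa_1}$ and $K'\asymp K$. It is also $O(\epsilon_2^2)$ if $\delta=n^{-1/\kappa_2}$ and $K'L^{d_2}\asymp V$. The latter holds for $K'\asymp K$ when $d_2<2p$, and for $K'\asymp1$ otherwise. In both cases Assouad's lemma gives risk $\gtrsim\delta^2$.

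*Step III ($\kappa_3$).* Let $\delta=n^{-1/\kappa_3}$, and use grids of side $1/L$ with $L\asymp\delta^{-1/p}$. Put

$$f=f_t(z)=1+\epsilon_1\delta\sum_{j,I}\omega_{jI}\varphi_j(z)\chi_I(t),\qquad m=\epsilon_2A^q1=\epsilon_2\|f_t\|^{2q-2}f_t.$$

Neither $\|f_t\|$ nor $Tm=\epsilon_2\|f_t\|^{2q}$ depends on $\omega$. Conditions C.2.2 and C.2.3 hold, with $v=\epsilon_2A^{q-\mu}1$. One flip has $\mathsf H^2\lesssim\epsilon_1^2n\delta^2L^{-d_1}\asymp\epsilon_1^2$. The risk is therefore $\gtrsim\delta^2$.

*Step IV ($\kappa_4$).* Let $\delta=n^{-1/\kappa_4}$, and use unshifted grids of side $1/L$ in all variables, with $L\asymp\delta^{-1/(2p)}$. Fix a smooth $\varphi_0$ supported in $\{z_1>1/2\}$ with integral one. For $t\in I$ put

$$g_t=\varphi_0+\sum_j\omega_{jI}\varphi_j,\qquad f=1+\epsilon_1\sqrt\delta\,g_t(z)\sum_Q\xi_Q\psi_Q(w),\qquad m=\epsilon_2A^q1.$$

Then $A_t=1\otimes1+\lambda\,g_t\otimes g_t$, where $\lambda=\epsilon_1^2\delta\|\psi\|^2\chi_I(t)^2$. Also $\langle1,g_t\rangle=1$, and $\|g_t\|$ is bounded and free of the signs. By induction on $q$,

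$$A_t^q1=\pi_1(\lambda)+\pi_2(\lambda)g_t,\qquad \pi_1=1+O(\lambda),\quad \pi_2=\lambda(1+O(\lambda)),$$

where $\pi_1,\pi_2$ are polynomials that do not depend on the signs. So C.2.2 and C.2.3 hold, $m$ is free of $\xi$, and $Tm$ is free of $\omega$. The terms of $m$ that carry the signs $\omega_{jI}$ have total squared norm $\asymp\delta^2$.

Flipping $\omega_{jI}$ affects the $L^b$ boxes above $I$. In each box, let $\mathsf Q_\pm$ be the law of the data with $z$ in the $j$-th cube, and $\mathsf P_\pm$ the law of the rest. Their squared distances are $O(\epsilon_1^2n\delta L^{-d_2-a})$ and $O(n\delta L^{-d_2})$. Lemma A.1 bounds the total by a constant times $\epsilon_1^2n^2\delta^2L^{-d_1-d_2}\asymp\epsilon_1^2$. Again the risk is $\gtrsim\delta^2$.

*Step V (injectivity).* Each admissible $m$ above equals $A^q\tilde v$ for a smooth $\tilde v$. In Step II this holds because $A_t$ is a smooth invertible matrix on the span of the $\varphi_j$. In each construction, the ranges of all the $T_t$ lie in a fixed finite-dimensional space that contains the constants.

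Take a smooth orthonormal basis $(e_i)$ in $z$, and a smooth orthonormal sequence $(e_i')$ in $w_2$ that is orthogonal to this space. Let $g=\sum_i\lambda_ie_i(z)e_i'(w_2)$, with $\lambda_i>0$ decreasing fast enough that $g$ is smooth. For small $\varsigma>0$, $f+\varsigma g$ is a density and its operator $T_\varsigma$ is injective.

Replace $m$ by $(T_\varsigma^*T_\varsigma)^q\tilde v$. As $\varsigma\to0$, the densities and structural functions converge in $C^p$, and the source elements $(T_\varsigma^*T_\varsigma)^{q-\mu}\tilde v$ converge in $L^2$. For each $n$ there are finitely many hypotheses, and they can be taken to satisfy the constraints strictly. The lower bounds therefore hold on $\mathcal P_{\rm inj}$. ■

### A.2 Section 4

**Lemma A.2** On each cell the following hold.

(i) $\|\Lambda\|_{2\to\infty}^2\lesssim N$, $\|\Lambda\|_{HS}^2\lesssim N/M$, and $\sup_t\|(\Lambda u)(\cdot,t)\|^2\lesssim M\|u\|^2$.

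(ii) If $\Pi$ is a fibrewise projection with ranks at most $R$, then $\|\Pi\Lambda\|_{HS}^2\lesssim R$. Also $\|P^z_{\ell_*}\Lambda\|_{HS}^2\lesssim K$.

(iii) If $T_g$ is the operator (2) with kernel $g$, then $\|T_g\Lambda\|_{2\to\infty}\lesssim\sqrt M\|g\|_\infty$ and $\|T_g\Lambda\|_{HS}\lesssim\|g\|_\infty$.

(iv) $P_ku^\circ=P_km_0$, and $\sum_I\|(1-P_k)u^\circ\|^2\lesssim\delta^2$.

**Proof** We have $\Lambda^2=(1-4^{-r})\sum_{j\ge k}4^{-r(j-k)}P_j$. Also $P_j(x,x)\lesssim2^{jd_1}$ and $\sup_t\|(P_ju)(\cdot,t)\|\lesssim2^{jc/2}\|u\|$. Summing over $j$ with $2r>d_1$ gives (i).

For (ii), $\|\Pi P_j\|_{HS}^2\le\|\Pi P^t_j\|_{HS}^2\lesssim R2^{(j-k)c}$, and we sum over $j$. Hence $\|P^z_{\ell_*}\Lambda\|_{HS}^2\lesssim\min(2^{\ell_*a},N/M)$. By (4), either $K\asymp N/M$ or $K\asymp2^{\ell_*a}$.

Part (iii) follows from (i) and $|I|=1/M$. Part (iv) follows from $\|(P_j-P_{j-1})m_0\|\lesssim2^{-jp}$ and $r<p$. ■

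We use the operator Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.3.1; Minsker, 2017). Let $\xi_i$ be i.i.d. Hilbert–Schmidt operators. Suppose that $\|\xi_i\|\le U$, that $\|\mathbb E\xi_i^*\xi_i\|$ and $\|\mathbb E\xi_i\xi_i^*\|$ are at most $\nu$, and that $\mathbb E\|\xi_i\|_{HS}^2\le n^C\nu$. Then w.o.p.

$$\Big\|n^{-1}\sum_i(\xi_i-\mathbb E\xi_i)\Big\|\le\big(\sqrt{\nu/n}+U/n\big)\log^{3/2}n.\tag{9}$$

This covers vectors in a Hilbert space, viewed as operators on $\mathbb R$. Bounds that hold w.o.p. hold simultaneously over all cells and levels.

For a Hilbert–Schmidt operator $E$ into the functions of $w$, define the unsmoothed error $E^*\Xi_\infty\Lambda$ as the centered version of the bilinear form $(g,u)\mapsto n^{-1}\sum_i(Eg)(W_i)(\Lambda u)(X_i)$.

**Lemma A.3** Fix a cell and $\ell\le\bar\ell$. Let $E$ and $u$ be nonrandom.

(i) If $\Xi$ is $\Xi_\ell$, $\Xi_{\le\ell}$ or $\Xi_\infty$, then $\mathbb E\|E^*\Xi\Lambda\|_{HS}^2\lesssim N\|E\|_{HS}^2/n$ and

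$$\|E^*\Xi\Lambda\|\preceq\sqrt{(N\|E\|^2+M\|E\|_{HS}^2)/n}+\sqrt N\|E\|_{2\to\infty}/n.$$

(ii) If $\Xi$ is $\Xi_\ell$ or $\Xi_{\le\ell}$, then $\mathbb E\|\Xi\Lambda u\|^2\lesssim2^{\ell d_2}\|P^z_\ell\Lambda u\|^2/n$.

(iii) $\|\Lambda\Xi_\ell^*\Xi'_\ell\Lambda\|\preceq(\sqrt{NJ}+N)/n$.

**Proof** (i) The bilinear form of one summand is the value at $(Z_i,W_i)$ of $R(Eg\cdot\Lambda u)$, where $R$ is $P_\ell-P_{\ell-1}$, $P_\ell$ or the identity. It is bounded by a constant times $\sqrt N\|E\|_{2\to\infty}\|g\|\|u\|$. Since $f$ is bounded, its second moment is at most a constant times

$$\int_I\|(Eg)(t,\cdot)\|^2\,\|(\Lambda u)(\cdot,t)\|^2\,dt.$$

By Lemma A.2(i), the sum of this over an orthonormal basis of $u$'s is $O(N\|Eg\|^2)$. Its sum over a basis of $g$'s is $O(M\|E\|_{HS}^2\|u\|^2)$. The first bound gives the Hilbert–Schmidt estimate, and (9) gives the rest.

(ii) A summand of $\widehat T_{\le\ell}\Lambda$ maps $u$ to $P^w_\ell(w,W_i)(P^z_\ell\Lambda u)(Z_i,t)$. Square, take expectations and integrate over $w$.

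(iii) By the last formula, the summands of $E=\Xi_\ell\Lambda$ have Hilbert–Schmidt norm $O(\sqrt{NJ})$. By (ii) and the proof of (i), their two variance norms are $O(J)$ and $O(N)$, and their mean squared Hilbert–Schmidt norm is $O(JN/M)$. Each dyadic cube of level $\ell$ in $w$ contains $\preceq1+n2^{-\ell d_2}$ observations. Using (9) for operators and for vectors, and $M\le N\le n$, we get

$$\|E\|^2\preceq\frac{J+N}n,\qquad \|E\|_{HS}^2\preceq\frac{JN}{Mn},\qquad \|E\|_{2\to\infty}\preceq\sqrt N\Big(1+\frac Jn\Big).$$

Apply (i) conditionally on $E$, and use $NJ\le n^2$. ■

**Lemma A.4** Let $N_\ell=2^{\ell d_1}\le n$ and $J_\ell=2^{\ell d_2}$. The following hold on each fibre, for nonrandom $E$ and $g$, and also with $\Xi_{\le\ell}$ in place of $\Xi_\ell$.

(i) W.o.p., $\|\Xi_{\ell,t}\|\lesssim\sqrt{J_\ell/n}\,\log^{3/2}n$.

(ii) $\mathbb E\|\Xi_{\ell,t}^*g\|^2\lesssim N_\ell\|g\|^2/n$, and

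$$\|E^*\Xi_{\ell,t}\|\preceq\sqrt{(N_\ell\|E\|^2+2^{\ell c}\|E\|_{HS}^2)/n}+2^{\ell(c+a/2)}\|E\|_{2\to\infty}/n.$$

(iii) Let $\ell\le\ell'$, $N_{\ell'}\le n$, and $\nu_{\ell\ell'}=\sqrt{J_\ell N_{\ell'}}/n\lesssim1$. If $R$ is $\Xi_{\ell,t}^*\Xi'_{\ell',t}$ or its adjoint, then $\|R\|\preceq\nu_{\ell\ell'}+N_{\ell'}/n$ and $\mathbb E\|Rg\|^2\lesssim\nu_{\ell\ell'}^2\|g\|^2$.

**Proof** A summand of $\widehat T_{\le\ell,t}$ has bilinear form $P^t_\ell(t,W_{1i})(P^{w_2}_\ell g)(W_{2i})(P^z_\ell u)(Z_i)$. Its second moment is $O(2^{\ell c}\|P^{w_2}_\ell g\|^2\|P^z_\ell u\|^2)$. It is bounded by a constant times $2^{\ell(c+a/2)}\|g\|_\infty\|u\|$, and also by a constant times $\sqrt{N_\ell J_\ell}\|g\|\|u\|$. Summing over bases and using (9) gives (i) and (ii), since $N_\ell\le J_\ell$.

For (iii), apply (ii) at level $\ell'$ to $E=\Xi_{\ell,t}$. This operator has rank $O(2^{\ell a})$, and counting observations as before gives $\|E\|_{2\to\infty}\preceq2^{\ell a/2}(1+J_\ell/n)$. This proves the norm bound. By conditioning, the mean squares for the operator and its adjoint are at most constants times $N_\ell2^{\ell b+\ell'c}\|g\|^2/n^2$ and $N_{\ell'}J_\ell\|g\|^2/n^2$. Both are at most $\nu_{\ell\ell'}^2\|g\|^2$. ■

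Where we apply the norm bounds of Lemma A.4, the operators are Hölder in $t$ on each sufficiently fine dyadic cube, with constants polynomial in $n$. A union bound over a net of polynomial size makes those bounds uniform in $t$.

**Lemma A.5** Let $A\ge0$ be of trace class, and let $\widehat A$ be self-adjoint with $\pm(\widehat A-A)\le(A+\alpha)/4$. Put $\Pi=\mathbf 1(\widehat A>\alpha)$ and $S=1-\Pi$. Then

$$SAS\le\tfrac53\alpha,\qquad \|\widehat AS\|\le\alpha,\qquad A+\alpha S\ge\tfrac38\alpha,\qquad \operatorname{rank}\Pi\le\tfrac83\operatorname{tr}\{A(A+\alpha)^{-1}\}.$$

**Proof** We have $\frac34A-\frac14\alpha\le\widehat A\le\frac54A+\frac14\alpha$. The left inequality gives the first two claims, and also $\widehat A+2\alpha S\ge\alpha$. With the right inequality, this gives the third claim. On the range of $\Pi$, $\langle u,Au\rangle\ge\frac35\alpha\|u\|^2$. The min-max principle then gives the last claim. ■

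**Proof of Proposition 4.1** The bound $\|E_0\|\le1$ follows from $\Omega^2\le\Omega$ and $\Gamma\ge0$. In cases (a) and (b), $\Gamma=1$, so $B\ge1$.

*Step I (norms in cases (b) and (c)).* Given $B\ge3/8$, Lemma A.2(iii) yields $\|E_0\|_{2\to\infty}\lesssim\sqrt M/\sigma$ and $\|E_0\|_{HS}^2\lesssim1/\alpha$. By (5),

$$\frac{M}{n\alpha^2}\lesssim\frac{\delta^2}{K\alpha}=\delta^{\,2-2p/(\mu(2p+a))}\ll1.$$

*Step II (norms in case (a)).* By Lemma A.4(i), $\sup_t\|\bar T_t-T_t\|\le\bar\sigma$ w.o.p. Since $2^{\ell_0(a+d_2)}\ll n$, the Chernoff bound for the counts in dyadic cubes shows that the kernel of $\bar T$ is $O(1)$ w.o.p.

On this event, $\bar T\bar T^*+\bar\sigma^2$ and $TT^*+\bar\sigma^2$ are within a factor 3 of each other. Hence

$$\tfrac13\bar\sigma^2A(A+\bar\sigma^2)^{-1}\le T^*\Omega T\le3\bar\sigma^2.\tag{10}$$

Next, $\Omega T=T-\bar T(\bar T^*\bar T+\bar\sigma^2)^{-1}\bar T^*T$, and $\|(\bar T^*\bar T+\bar\sigma^2)^{-1}\bar T^*T\|\le3/2$ on each fibre. So $\|\Omega_tT_t\|_{2\to\infty}\lesssim1$, and Lemma A.2(i) gives the bound on $\|E_0\|_{2\to\infty}$.

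By (10), $\mathcal K^*\Omega\mathcal K\le3(\bar\sigma/\sigma)^2\Lambda^2$. Therefore

$$M\|E_0\|_{HS}^2\lesssim N\sum_{j\ge0}2^{jd_1}\min\{1,(\bar\sigma/\sigma)^24^{-rj}\}\lesssim N(\bar\sigma/\sigma)^{d_1/r}.$$

Put $x=d_1/p<2$, $y=d_2/p\ge x$ and $\lambda=1/(2\mu)\ge1$. It suffices to show that $N(\bar\sigma/\sigma)^x\ll n\alpha$, because we may then take $r$ close to $p$.

The term $\sigma/\delta$ in $\bar\sigma$ contributes $\delta^{-2x}$, while $n\alpha\gtrsim KM\delta^{-2}\asymp\delta^{-2-x}$. For the other term we need $\kappa(1+x/(2+y))>x+(2+x)\lambda$. Since $\kappa\ge\kappa_2\ge1+(2+y/2)\lambda$, the difference of the two sides is at least

$$1-x+\frac{(y-x)\lambda}2+\frac{x(1+\lambda)}{2+y}.$$

This increases in $\lambda$, and at $\lambda=1$ it increases in $y\ge x$. At $\lambda=1$ and $y=x$ it equals $(2-x)(1+x)/(2+x)>0$.

*Step III (bias in cases (a) and (b)).* Set $\bar\sigma=\infty$ in case (b). Since $2\mu\le1$, $\alpha^{2\mu}=\delta^2$ and $\bar\sigma\ge\sigma/\delta$,

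$$s^{2\mu}\lesssim\delta^2\{1+\min(s,\bar\sigma^2)/\alpha\}\qquad(0\le s\le C_0^2).$$

Using (10) in case (a), we get $\Lambda A^{2\mu}\Lambda\lesssim\delta^2B$. Thus $\|B^{-1/2}\Lambda m_0\|\lesssim\delta\|v\|$ on each cell. Also $\|u^\circ-\Lambda m_0\|\le\|(1-P_k)u^\circ\|$. Sum over cells and use Lemma A.2(iv).

*Step IV (the error of $\widehat A$ in case (c)).* Fix $t$ and omit it. Let $\tau=n^{-1/\kappa_4}$. Put $\bar\tau=\delta^2+\tau$ if $d_2>d_1$, and $\bar\tau=\delta^2+\tau\log n$ if $d_2=d_1$. We claim that

$$\bar\tau\lesssim\delta,\qquad\bar\tau\ll\alpha.$$

We have $\delta^2\ll\alpha$ and $\tau\le\delta$. If $\mu>1$, then $\delta\ll\alpha$. If $1/2<\mu\le1$, then $\kappa_4/\mu<\kappa_2$, so $\tau\ll\alpha$. If $d_2=d_1$, then $\kappa_4=\kappa_3/2$, so $\tau\le\delta^2$. The claim follows.

Let $\mathcal I^c$ be the complement of $\mathcal I$ in $\{0,\dots,k\}^2$. For $\ell\le\ell'$,

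$$\ell d_2+\ell'd_1=\tfrac12(d_1+d_2)(\ell+\ell'-2\vartheta|\ell-\ell'|).$$

Extend $\nu_{\ell\ell'}$ symmetrically. Summing first over $\ell+\ell'$ and then over $|\ell-\ell'|$ gives

$$\sum_{\mathcal I^c}2^{-(\ell+\ell')p}+\sum_{\mathcal I}\nu_{\ell\ell'}\lesssim\bar\tau.\tag{11}$$

Write $\Xi^+=\Xi+\Xi'$. Since $\mathcal I$ is symmetric, $\widehat A-A=\operatorname{Re}(T^*H)+R$, where $H=\Xi^+_{\le k}-2T_{>k}$ and

$$R=\operatorname{Re}\Big\{T_{>k}^*(T_{>k}-\Xi^+_{\le k})-\sum_{\mathcal I^c}T_\ell^*(T_{\ell'}+\Xi^+_{\ell'})+\sum_{\mathcal I}\Xi_\ell^*\Xi'_{\ell'}\Big\}.$$

The kernels of $T_\ell$ and $T_{>\ell}$ are $O(2^{-\ell p})$. By (6), $\sqrt{N_{\ell'}/n}\lesssim\delta\lesssim2^{-\ell'p}$ for $\ell'\le k$. Lemma A.4(ii) therefore bounds $T_\ell^*\Xi^+_{\ell'}$ by $2^{-(\ell+\ell')p}$, and $T_{>k}^*\Xi^+_{\le k}$ by $\delta^2$. These bounds hold in operator norm in the sense of $\preceq$, and in root mean squared Hilbert–Schmidt norm in the sense of $\lesssim$. With Lemma A.4(iii) and (11), we obtain for nonrandom $g$

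$$\|R\|\preceq\bar\tau,\qquad \mathbb E\|Rg\|^2\lesssim\bar\tau^2\|g\|^2,\qquad \mathbb E\|H^*Tg\|^2\lesssim\delta^2\|Tg\|^2.\tag{12}$$

Let $D=(A+\alpha)^{1/2}$. Then $\|TD^{-1}\|\le1$ and $\|TD^{-1}\|_{2\to\infty}\lesssim1/\sigma$. Splitting the trace by $P^z_{\ell_*}$ gives

$$\|TD^{-1}\|_{HS}^2=\operatorname{tr}\{A(A+\alpha)^{-1}\}\lesssim2^{\ell_*a}+2^{-2\ell_*p}/\alpha\lesssim K.$$

So Lemma A.4(ii) and (6) give $\|D^{-1}T^*H\|\preceq\delta$. Consequently

$$\|D^{-1}(\widehat A-A)D^{-1}\|\preceq\delta/\sigma+\bar\tau/\alpha\ll1.$$

Let $\mathcal G_0$ be the event that these norm bounds hold for all $t$. On it, Lemma A.5 applies. With $S=1-\Pi$, it gives $\operatorname{rank}\Pi_t\lesssim K$ and

$$B=\Lambda(A/\alpha+S)\Lambda+1-\Lambda^2\ge\tfrac38.$$

*Step V (bias in case (c)).* For nonrandom $g$ on a fibre, put $|g|_*=(\mathbb E\,1_{\mathcal G_0}\|Sg\|^2)^{1/2}$. On $\mathcal G_0$,

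$$\|ST^*H\|\le\|SD\|\,\|D^{-1}T^*H\|\le\sigma\delta(\log n)^C\ll\min(\alpha,\delta).$$

Insert $A=\widehat A-\operatorname{Re}(T^*H)-R$, and use (12) and $\|S\widehat Ag\|\le\alpha\|Sg\|$. This gives

$$|Ag|_*\le\alpha|g|_*+C\delta\|Tg\|+C\min(\alpha,\delta)\|g\|.\tag{13}$$

We show that $|A^sv|_*\lesssim(\alpha^s+\delta)\|v\|$ for every fixed $s>0$.

- For $s\le1/2$, this follows from $SAS\le\frac53\alpha$ and Jensen's inequality.
- For $1/2<s\le1$, write $A^sv=A^s\mathbf 1(A\le\alpha)v+Ag$ with $g=A^{s-1}\mathbf 1(A>\alpha)v$. Then $\|g\|\le\alpha^{s-1}\|v\|$ and $\|Tg\|\lesssim\|v\|$, and (13) applies.
- For $s>1$, apply (13) to $g=A^{s-1}v$ and use induction.

Taking $s=\mu$ and integrating over $t$ gives $\mathbb E\,1_{\mathcal G_0}\|Sm_0\|^2\lesssim\delta^2$. Finally, $B\ge\Gamma$ implies

$$\|B^{-1/2}\Gamma u^\circ\|^2\le\langle u^\circ,\Gamma u^\circ\rangle=\|u^\circ\|^2-\|m_0\|^2+\|Sm_0\|^2\le\|(1-P_k)u^\circ\|^2+\|Sm_0\|^2.$$

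Sum over cells and use Lemma A.2(iv). ■

**Proof of Proposition 4.2** Let $A_\ell=\Lambda T_\ell^*T_\ell\Lambda$, $\alpha_\ell=\gamma_\ell^2\alpha$ and $E_\ell=T_\ell\Lambda(A_\ell+\alpha_\ell)^{-1/2}$. By Lemma A.2(iii),

$$\|E_\ell\|\le1,\qquad \|E_\ell\|_{HS}^2\lesssim\frac{2^{-2\ell p}}{\alpha_\ell}\le\frac{K4^{-p(\ell-\ell_*)}}{\gamma_\ell^2},\qquad \|E_\ell\|_{2\to\infty}\lesssim\sqrt{M/\alpha_\ell}.$$

Note that $1/\gamma_\ell\lesssim\log^2n$. Multiply the error $\operatorname{Re}(\Lambda\widehat T_\ell^*\widehat T'_\ell\Lambda)-A_\ell$ on both sides by $(A_\ell+\alpha_\ell)^{-1/2}$. By Lemma A.3(i), (iii) and (6), the norm of the result is

$$\preceq\sqrt{\frac N{n\alpha}}+\frac{\sqrt{NJ}+N}{n\alpha}\ll1.$$

Lemma A.5 then gives, w.o.p.,

$$\|T_\ell\Lambda(1-\Theta_\ell)\|\le2\gamma_\ell\sigma,\qquad \operatorname{rank}\Theta_\ell\lesssim2^{-2\ell p}/\alpha_\ell.\tag{14}$$

Since $1/\gamma_\ell\lesssim(\ell-\ell_*)^2$, the ranks sum to $O(K)$.

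Write $\Delta=\Delta_1+\Delta_2$, where

$$\sigma\Delta_1=-T_{>\bar\ell}\Lambda-\sum_\ell T_\ell\Lambda(1-\Theta_\ell),\qquad \sigma\Delta_2=\Xi''_{\le\ell_*}\Lambda+\sum_\ell\Xi''_\ell\Lambda\Theta_\ell.$$

By (14), $\|\Delta_1\|\le C\gamma$ with $C$ free of $\gamma$. Fix $\gamma$ so that $C\gamma\le1/10$. By Lemma A.3(i) and Proposition 4.1, $\|E_0^*\Delta_2\|\ll1$ w.o.p. Since $B^{-1/2}(G-B)B^{-1/2}=B^{-1/2}\Delta^*E_0$ and $\|B^{-1/2}\|\le\sqrt{8/3}$, its norm is at most $1/4$ w.o.p.

By Lemma A.2(iii), $\|\Delta_1\|_{HS}\lesssim2^{-\ell_*p}/\sigma\le\sqrt K$. Now condition on $\Theta_\ell$'s that satisfy (14). Lemmas A.3(ii) and A.2(ii) give

$$\big(n\alpha\,\mathbb E\|\Delta_2\|_{HS}^2\big)^{1/2}\lesssim\sigma^{-1}\Big\{2^{\ell_*(d_2/2-p)}+\sum_{\ell_*<\ell\le\bar\ell}\gamma_\ell^{-1}2^{\ell(d_2/2-p)}\Big\}.$$

If $d_2<2p$, the right side is of the order of its first term. If $d_2>2p$, it is of the order of its last term. In both cases it is $O(\sqrt V)$. If $d_2=2p$, it is $O(\sqrt V\log^3n)$. By (5) and the choice of $\delta$, both $K$ and $\mathbb E\|\Delta_2\|_{HS}^2$ are $O(n\alpha\delta^2/M)$. ■

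**Proof of Theorem 4.3**

*Step I (a good event).* The conditional mean of $\widehat G$ is $G$, and $\Omega\widetilde{\mathcal K}B^{-1/2}=E_0+\Omega\Delta B^{-1/2}$. Thus, on $\mathcal G_1$,

$$\|B^{-1/2}(\widehat G-G)B^{-1/2}\|\lesssim\sigma^{-1}\|E_0^*\Xi_\infty\Lambda\|+\sigma^{-1}\|(\Omega\Delta)^*\Xi_\infty\Lambda\|_{HS}.$$

The first term is $\ll1$ w.o.p., by Lemma A.3(i). The squares of the second term, summed over cells, have mean $O(N\delta^2)$ on $\mathcal G_1$, by Lemma A.3(i) and Proposition 4.2. The sums $N\sum_I\|\Delta\|_{HS}^2/(n\alpha)$ and $N\sum_I\|B^{-1/2}\Gamma u^\circ\|^2$ also have mean $O(N\delta^2)$ there.

Recall that $N\delta^2\ll1$. By Markov's inequality, there are a fixed $\eta>0$ and an event $\mathcal G\subset\mathcal G_1$ with $\Pr(\mathcal G^c)\lesssim n^{-\eta}$ on which, for every cell and with $\beta=n^{-\eta}$,

$$\|B^{-1/2}(\widehat G-G)B^{-1/2}\|\le\frac\beta2,\qquad \frac{N(1+\|\Delta\|_{HS}^2)}{n\alpha}\le\beta^2,\qquad N\|B^{-1/2}\Gamma u^\circ\|^2\le1.\tag{15}$$

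This event is determined before the iteration (7) starts. On it, $B^{1/2}G^{-1}B^{1/2}$ and $B^{1/2}\widehat G^{-1}B^{1/2}$ have norm at most 2. The operator $F=1-\widehat G^{-1}G$ satisfies $\|B^{1/2}FB^{-1/2}\|\le\beta$.

*Step II (bias).* Put $u^*=u^\circ-G^{-1}\Gamma u^\circ$. Then $\|B^{1/2}(u^*-u^\circ)\|\le2\|B^{-1/2}\Gamma u^\circ\|$. By (15) and Lemma A.2(i), $\|\Lambda u^*\|_\infty\lesssim1$ and $\|B^{1/2}u^*\|\lesssim1/\sigma$.

In cases (a) and (b), $\Gamma=1$, so $u^*=\widetilde{\mathcal K}^*\Omega\mathcal K(u^\circ-u^*)$. The range of $\widetilde{\mathcal K}^*$ lies in $\mathcal S$, because $\Lambda$ commutes with $P^z_{\ell_*}$. Hence $\Phi u^*-m_0=\Lambda(u^*-u^\circ)$. In case (c), $\Phi u^*-m_0=\Pi\Lambda(u^*-u^\circ)-(1-\Pi)m_0$. In all cases Proposition 4.1 gives

$$\mathbb E\,1_{\mathcal G}\sum_I\|\Phi u^*-m_0\|^2\lesssim\delta^2.\tag{16}$$

Also $\|\Phi\|\le1$ and $\|\Phi\|_{HS}^2\lesssim K$, by Lemma A.2(ii) and the rank bounds in the two propositions.

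*Step III (variance).* Condition on the blocks used before (7), work on $\mathcal G$, and write $\mathbb E'$ for the conditional expectation. By (1), the expression in braces in (7) equals $G(u^*-u_j)+\zeta_j$, where the $\zeta_j$ are martingale differences. Therefore

$$u_j-u^*=-F^ju^*+\sum_{i<j}F^{j-1-i}\widehat G^{-1}\zeta_i.$$

Let $s_j=\sup_x\mathbb E'(\Lambda u_j)(x)^2$. Since $f$ and $\mathbb E(Y^2\mid W)$ are bounded, any operator $\Psi$ that is fixed under $\mathbb E'$ satisfies

$$\mathbb E'\|\Psi\zeta_i\|^2\lesssim\frac{1+s_i}{n\alpha}\|\Omega\widetilde{\mathcal K}\Psi^*\|_{HS}^2.$$

Take $\Psi=LF^{j-1-i}\widehat G^{-1}$, for a Hilbert–Schmidt operator $L$. We have $\|F^{j-1-i}\widehat G^{-1}B^{1/2}\|\lesssim\beta^{j-1-i}$ and $\Omega\widetilde{\mathcal K}B^{-1/2}=E_0+\Omega\Delta B^{-1/2}$, with $\|E_0\|\le1$. It follows that

$$\mathbb E'\|L(u_j-u^*)\|^2\lesssim\frac{\|L\|^2\beta^{2j}}\alpha+\frac{\|L\|_{HS}^2+\|L\|^2\|\Delta\|_{HS}^2}{n\alpha}\sum_{i<j}\beta^{2(j-1-i)}(1+s_i).\tag{17}$$

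First let $Lu=(\Lambda u)(x)$, so that $\|L\|^2=\|L\|_{HS}^2\lesssim N$. By (15) and (17),

$$s_j\lesssim1+N\beta^{2j}/\alpha+\sum_{i<j}\beta^{2(j-i)}s_i.$$

Induction gives $s_j\le C_j(1+N\beta^{2j}/\alpha)$. Fix $j_*$ with $\beta^{2(j_*-1)}\le n^{-2}$. Since $N/\alpha\le n$, the sum in (17) is $O(1)$ at $j=j_*$.

Now take $L=\Phi$ in (17) and sum over cells. With (16), Proposition 4.2 and (5),

$$\mathbb E\,1_{\mathcal G}\|\widetilde m-m_0\|^2\lesssim\delta^2+\frac1n+\frac{MK}{n\alpha}\lesssim\delta^2.$$

*Step IV (selection).* If $q_*+1$ of the copies lie within distance $R$ of $m_0$, the selected copy has $q_*$ others within $2R$ of it. This group of $q_*+1$ copies meets the first group, so the selected copy lies within $3R$ of $m_0$.

Let $\mathcal G^{(i)}$ be the good event for the $i$-th copy, and take $R^2=\sum_i1_{\mathcal G^{(i)}}\|\widetilde m^{(i)}-m_0\|^2$. Then $\mathbb ER^2\lesssim\delta^2$. The probability that more than $q_*$ of the good events fail is $O(n^{-\eta(q_*+1)})$, which is $O(1/n)$ for large fixed $q_*$. The loss is bounded, so $\mathbb E\|\widehat m-m_0\|^2\lesssim\delta^2$. Theorem 3.1 supplies the lower bounds. ■

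**Proof of Corollary 4.4** Let $s=\min(1,2\mu)$, so that $\kappa_T\ge2+1/\mu+d_2/(ps)$. Since $\theta<a/(2p\mu)\le a/(ps)$, we have $\kappa_1<\kappa_T$. Since $\theta\le a/p$ and $d_1<2p$,

$$\kappa_2\le1+\frac1\mu+\frac{d_1}{2p}+\frac{d_2}{4p\mu}<\kappa_T.$$

The inequalities $\kappa_3,\kappa_4<\kappa_T$ follow from $d_1\le d_2$. For $\mu\le1/2$, $\kappa_S=\kappa_T$. Finally, $\kappa_S<\kappa_3$ exactly when $\mu>(2p+d_2)/(2d_1)$, and Theorem 3.1 applies. ■
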